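# Efficiency Limits of Deviance Criteria for Variable Selection with Generalized Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized estimating equations (GEE) exploit within-subject correlation, but they usually do not minimize any measure of fit, and penalized variable selection needs one. We determine how much efficiency must be given up to obtain such a measure. We consider all smooth deviances which are sums over subjects and which, like GEE, remain consistent when only the mean is correctly specified. Their best asymptotic efficiency in the worst case over designs, relative to GEE with the true covariance, is characterized exactly. For Poisson-type variances with constant correlation and unbounded means, it is attained by weighted working independence. For smooth exchangeable random-effect models with means in a compact interval, only three behaviors are possible as the cluster size $J$ grows: the efficiency is of order $1$, $J^{-1/2}$, or $J^{-1+o(1)}$. The usual binary models are in the last class. The bounds extend to losses that depend on the covariates, provided there are enough covariates, but not to criteria built from a preliminary estimate of the coefficients.

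## 1 Introduction

The GEE method of Liang and Zeger (1986) has two attractions. It is consistent whenever the marginal mean is right, and it gains efficiency when the covariance is modeled well. Information criteria, penalized estimation and cross-validation ask for a third thing, a deviance which scores each subject's responses against the fitted means. Dziak and Li (2006) compared several ways of supplying one. They report that a correlation-weighted binomial deviance performed very poorly, and for binary data they fell back on a deviance which ignores correlation, as Pan (2001) had done. This leaves open whether a better deviance is waiting to be found.

It is classical that an exact quasi-likelihood rarely exists. We show that in the standard non-Gaussian models there is no good approximate one either. Our results concern smooth criteria which are sums over subjects and keep the robustness of GEE. Efficiency is asymptotic and is measured against GEE with the true covariance.

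* The best worst-case efficiency of a deviance is $4\kappa/(1+\kappa)^2$, where $\kappa$ measures how far the inverse covariance is from being a Hessian. On a compact range of means, one design is least favorable for all deviances at once (Theorem 3.1).
* With a constant correlation matrix, Poisson, negative binomial or gamma variance, and unbounded means, no deviance improves on weighted working independence in the worst case. With binomial or Poisson variance and nonnegative exchangeable or AR(1) correlation, the improvement on any interval of means is at most a constant factor (Theorem 3.2).
* Smooth exchangeable random-effect models on a compact range of means fall into three classes (Theorem 3.3). In the class containing the probit and logistic random-intercept models, every deviance needs $J^{1-o(1)}$ times as many subjects as GEE on the least favorable design.

We begin with the measures of fit that have been proposed.

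## 2 Measures of Fit for Correlated Responses

### 2.1 Quasi-Likelihood and Its Substitutes

Let a response vector $y$ have mean $\mu$ and covariance $V(\mu)$. The quasi-score $V^{-1}(y-\mu)$ is a gradient in $\mu$ only if $V^{-1}$ is a Hessian (McCullagh and Nelder, 1989, Section 9.3). This holds for constant $V$, for independent responses, and for the partly exponential families of Zhao, Prentice, and Self (1992) and Fitzmaurice and Laird (1993). It fails for most other covariance models.

Li and McCullagh (1994) projected the score onto a class of estimating functions which do have potentials. Li (1993) and Hanfelt and Liang (1995) built approximate likelihood ratios for pairs of parameter values. Pan's QIC uses the quasi-likelihood of working independence, and Nikoloulopoulos (2016) uses composite likelihoods, which model more than the mean.

Other authors abandon sums over subjects. Examples are the quadratic inference function (Qu, Lindsay, and Li, 2000; Wang and Qu, 2009), the quadratic form in the score used in the proofs of Dziak and Li (2006), and quadratic approximations around a fitted model (Xu, Fine, Song, and Yan, 2024).

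### 2.2 The Weighted Deviance

Fu (2003) proposed the loss $r^TR^{-1}r$, where $r$ holds the deviance residuals and $R$ is the working correlation matrix. A short calculation shows a defect of this loss for binary data.

Suppose that all $J$ responses have mean $m$, that $R$ is their true correlation, and that the fitted mean is $t$. Then $r_j$ is affine in $y_j$, with slope $\delta(t)=\sqrt{-2\log t}+\sqrt{-2\log(1-t)}$. Writing $J_0=\mathbf 1^TR^{-1}\mathbf 1$, we get

$$E(r^TR^{-1}r)=J_0\,E(r_1^2)+(J-J_0)\,m(1-m)\,\delta(t)^2. \tag{1}$$

The first term is minimized at $t=m$. If $J_0\ne J$, the second has nonzero slope there, except at isolated values of $m$. Thus the loss prefers a wrong mean even when $R$ is correct. For exchangeable correlation $.3$ and $J=10$, the weights $J_0$ and $J-J_0$ are about $2.7$ and $7.3$. This is a likely reason for the failure seen by Dziak and Li (2006).

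### 2.3 Efficiency of Loss-Based Estimators

The losses which avoid this defect are the Bregman losses (Savage, 1971; Gouriéroux, Monfort, and Trognon, 1984; Dimitriadis, Fissler, and Ziegel, 2024). The inefficiency of one of them, working independence, is well understood (Fitzmaurice, 1995; Mancl and Leroux, 1996). For fixed weights in a linear model, the worst case is given by the Kantorovich inequality (see Bloomfield and Watson, 1975).

The work closest to ours is that of Dimitriadis, Fissler, and Ziegel (2020). They showed that for some vector-valued functionals, such as pairs of quantiles, the best estimating equation can be strictly more efficient than every loss minimizer. To our knowledge, the worst-case size of this gap for GEE has not been determined, nor whether it is bounded.

## 3 Efficiency of Deviance Criteria

Suppose that there are $n$ independent subjects, each with $J\ge2$ responses in a set $\mathcal Y\subset\mathbb R$. The inverse link $h$ is a smooth bijection from $\mathbb R$ onto the interior of the convex hull of $\mathcal Y$, with $h'>0$. Scalar functions are applied to vectors coordinatewise.

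A subject has covariates $x=(o,X)$, where $o\in\mathbb R^J$ is a known offset and $X$ is $J\times d$. Its mean is $\mu=h(o+X\beta)$, and $D=\partial\mu/\partial\beta$. True means lie in $\mathcal I^J$, where $\mathcal I$ is a closed interval of positive length in the range of $h$. The true covariance $V(\mu)$ is continuous and positive definite. The analyst may use the function $V$ freely in constructing a criterion.

A *design* is a compactly supported distribution of $x$, together with a true $\beta$, such that $\mu\in\mathcal I^J$ and $K=E(D^TV^{-1}D)$ is nonsingular. GEE with the true covariance has asymptotic variance $K^{-1}/n$.

### 3.1 Valid Criteria

A *criterion* is a sum $\sum_i\ell(y_i,x_i,\beta)$. We call it *valid* if the following conditions hold for some open interval $U\supset\mathcal I$ in the range of $h$.

**RC 3.1** *On the set where $\mu\in U^J$, the function $\ell$ and its first two derivatives in $\beta$ are continuous in $(x,\beta)$.*

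**RC 3.2** *If $y$ has any finitely supported distribution with mean $\mu(x,\beta_0)\in U^J$, then the gradient of $E\,\ell(y,x,\beta)$ vanishes at $\beta_0$. Its Hessian there is positive semidefinite, with the same null space as $X$.*

RC 3.2 is the local form of the robustness of GEE. If the gradient condition failed for some $x$, minimizing the criterion would be inconsistent on designs made up mostly of such subjects.

A *deviance* is a loss $\ell(y,\mu)$ which depends on $(x,\beta)$ only through the fitted means. It is valid if it gives a valid criterion for every $d$. A *potential* is a $C^3$ function $\phi$ with positive definite Hessian $\phi''$ on $U^J$, for some $U$ as above. The next lemma is a version of the known characterization cited in Section 2.3.

**Lemma 3.1** *(Form of valid criteria) For a valid criterion there is a function $\theta(x,\beta)\in\mathbb R^J$ such that $\nabla_\beta\ell=-B^T(y-\mu)$, where $B=\partial\theta/\partial\beta$. The Hessian in RC 3.2 is $B^TD$. The valid deviances are exactly the functions*

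$$\ell(y,\mu)=c(y)-\phi(\mu)-\nabla\phi(\mu)^T(y-\mu) \tag{2}$$

*with $\phi$ a potential, and for them $B=\phi''D$.*

The sandwich variance of the minimizer of a valid criterion is therefore $\Sigma/n$, where

$$\Sigma=\Gamma^{-1}\Omega\Gamma^{-1},\qquad \Gamma=E(B^TD),\qquad \Omega=E(B^TVB). \tag{3}$$

Its *efficiency* on a design is $\min_j (K^{-1})_{jj}/\Sigma_{jj}$. Its *worst-case efficiency* is the infimum over designs.

### 3.2 The Minimax Efficiency

The *distortion* of a potential is the smallest $k\in[1,\infty]$ such that, after multiplying $\phi$ by a positive constant,

$$V(\mu)^{-1}\preceq\phi''(\mu)\preceq kV(\mu)^{-1}\quad\text{for all }\mu\in\mathcal I^J. \tag{4}$$

Let $\kappa$ be the infimum of the distortions, and let $\omega(k)=4k/(1+k)^2$. The function $\omega$ is decreasing on $[1,\infty)$, and $1/k\le\omega(k)\le4/k$.

We also need a reduced problem. Partition the $J$ occasions into $r$ blocks, and let $\mathbf E$ be the $J\times r$ matrix of block indicators. For $m\in\mathcal I^r$ put

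$$\bar V(m)=\{\mathbf E^TV(\mathbf Em)^{-1}\mathbf E\}^{-1}.$$

Define $\kappa_{\mathbf E}$ from $\bar V$ as $\kappa$ was defined from $V$. Restricting a potential to $\psi(m)=\phi(\mathbf Em)$ shows that $\kappa\ge\kappa_{\mathbf E}$, with equality when $r=J$.

**Theorem 3.1** *(Minimax efficiency)*

*(a) If $\phi$ has distortion $k$, the deviance (2) has efficiency at least $\omega(k)$ on every design, for every $d$.*

*(b) Fix a partition into $r$ blocks. Every valid deviance has worst-case efficiency at most $\omega(\kappa_{\mathbf E})$, already for $d=1$. If $d\ge2r+1$, this bound holds for every valid criterion. In both cases the inefficiently estimated coefficient can be taken to have true value zero.*

*(c) If $\mathcal I$ is compact, there is a single design, with $d=1$ and $\beta=0$, on which every valid deviance has efficiency at most $\omega(\kappa)$.*

We call $e^*=\omega(\kappa)$ the *minimax efficiency*. It is the supremum of the worst-case efficiencies of valid deviances, and also of all valid criteria when $d\ge2J+1$. By part (c), it does not help to choose the deviance after seeing the design. The least favorable design contains two groups of subjects. One is at least $\kappa$ times as informative as the other, yet every valid deviance gives them equal total weight.

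For constant $V$ we have $e^*=1$, so nothing need be lost in the linear model. The main task is to evaluate $e^*$ in other models.

### 3.3 Constant Correlation

Let $V=A^{1/2}RA^{1/2}$, where $R$ is a fixed nonsingular correlation matrix, $A=\operatorname{diag}v(\mu_j)$, and $v$ is smooth and positive. *Weighted working independence* is the deviance with $\phi''=\Lambda A^{-1}$, for a constant positive diagonal matrix $\Lambda$. Ordinary working independence has $\Lambda=\mathbf I$, and its distortion is the condition number of $R$. Let $\kappa_0(R)$ be the smallest condition number of $\Lambda^{1/2}R\Lambda^{1/2}$ over all such $\Lambda$.

**Theorem 3.2** *(Optimality of working independence)*

*(a) Let $\mathcal I=[m_0,\infty)$. Suppose that $v$ is unbounded on $\mathcal I$ and $\int_{m_0}^\infty v^{-1/2}=\infty$. Then $e^*=\omega(\kappa_0(R))$ for every $R$, and weighted working independence attains it. For exchangeable correlation $\alpha\in[0,1)$, equal weights are optimal and*

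$$e^*=\frac{4(1-\alpha)\{1+(J-1)\alpha\}}{\{2+(J-2)\alpha\}^2}. \tag{5}$$

*(b) Let $\mathcal I$ be arbitrary, and suppose that $\sqrt v$ is not affine on $\mathcal I$. There is a constant $C$, depending only on $v$ and $\mathcal I$, such that for all $J$ and $R$,*

$$e^*\le C\min_{p\in\{-1,1\}^J}\frac{\mathbf 1^TR^{-1}\mathbf 1}{p^TR^{-1}p}. \tag{6}$$

*For exchangeable or AR(1) correlation with parameter in $[0,1)$, the right side is at most $4C$ times the worst-case efficiency of ordinary working independence. The bound (6) holds for every valid criterion when $d\ge5$.*

Part (a) covers Poisson, negative binomial and gamma variances. For $J=7$ and $\alpha=.7$, formula (5) gives $e^*\approx.21$. Part (b) covers binomial and Poisson variances on arbitrarily short intervals.

These moment assumptions can be met for every $J$. Give each subject a fair random sign $\zeta$, and let its responses be conditionally independent with means $\mu_j+\zeta\sqrt{\alpha v(\mu_j)}$. Conditionally Poisson responses then have $v(\mu)=\mu/(1-\alpha)$ and exchangeable correlation $\alpha$, for $\mu_j\ge\alpha/(1-\alpha)$. The same construction works for binary responses when $\mathcal I$ is compact and $\alpha$ is small enough.

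### 3.4 Subject-Level Random Effects

Now suppose that responses are independent given a subject effect, and that the conditional distribution of $y_j$ depends on $j$ only through $\mu_j$. The covariance then has the form

$$V(\mu)_{jl}=w(\mu_j)1\{j=l\}+G(\mu_j,\mu_l), \tag{7}$$

where $G$ is a positive semidefinite kernel. Let $\mathcal H$ be the linear span of the functions $G(\cdot,t)$ on $\mathcal I$, for $t\in\mathcal I$.

**Theorem 3.3** *(Three classes) Assume (7), with $\mathcal I$ compact, $w>0$, and $w$ and $G$ infinitely differentiable and not depending on $J$. Exactly one of the following cases holds. The constants are positive and do not depend on $J$.*

*(i) $\mathcal H$ is zero, or is spanned by one affine function with no zero in $\mathcal I$. Then $e^*\ge c$.*

*(ii) $\mathcal H$ consists of affine functions, and some nonzero member has a zero in $\mathcal I$. Then $cJ^{-1/2}\le e^*\le CJ^{-1/2}$.*

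*(iii) $\mathcal H$ contains a function which is not affine. Then $cJ^{-1}\le e^*\le C_\varepsilon J^{-1+\varepsilon}$ for every $\varepsilon>0$. If $\mathcal H$ has finite dimension, one may take $\varepsilon=0$.*

*Each upper bound holds for every valid criterion once $d$ exceeds a number which does not depend on $J$.*

Class (i) contains the normal random-intercept model and the Poisson model with a multiplicative frailty. Class (ii) contains models with conditional mean $b_0+b_1\mu_j$, where $(b_0,b_1)$ has nonsingular covariance.

Class (iii) contains positive exchangeable correlation with binomial or Poisson variance, for which $\mathcal H$ is spanned by $\sqrt v$. It also contains the logistic-normal model and the dichotomized normal model simulated by Dziak and Li (2006). In these two models $G(\cdot,t)$ is analytic, is not identically zero, and tends to zero at both ends of $(0,1)$, so it is not affine on any interval.

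When $\mathcal H$ has finite dimension, the loss occurs on a large and explicit family of designs. Divide the occasions into $r$ periods of sizes as equal as possible. Let the offset and a single bounded covariate be constant within periods, and let $\beta=0$. Then $\mu=\mathbf Em$ and $D=\mathbf E\xi$ for random vectors $m,\xi\in\mathbb R^r$, whose distribution we hold fixed as $J$ grows.

**Theorem 3.4** *(Loss of rate on period designs) In the setting of Theorem 3.3, suppose that $\dim\mathcal H<r\le J$, and let $f\in\mathcal H$. Let $O$ be the set of interior points of $\mathcal I^r$ at which the $f(m_b)$ are nonzero and the $f'(m_b)$ are distinct. Suppose that $m$ has a $C^1$ density $p$ with compact support in $O$ and $\int|\nabla p|^2/p<\infty$. Suppose that $S(m)=E(\xi\xi^T\mid m)$ is $C^1$ and positive definite on $O$. Then $K^{-1}\le C/J$, while every valid deviance has $\Sigma\ge c>0$. The constants depend neither on $J$ nor on the deviance.*

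On these designs the effective sample size is of order $nJ$ for GEE, and at most of order $n$ for every valid deviance. With exchangeable correlation, two periods suffice.

### 3.5 Consequences for Variable Selection

Consider whether to retain one covariate. Let $L_n(b)$ be the total deviance at coefficient $b$. We could minimize $L_n$, or we could fit by GEE and use $L_n$ only to score the fit, as in the unweighted criteria of Dziak and Li (2006). Neither approach avoids the loss.

**Proposition 3.1** *(Selection probabilities) Let the responses be binary, with $V$ continuous on a neighborhood of $\mathcal I^J$. Take a design with $d=1$ and $\beta=0$ on which a valid deviance has efficiency $e<1$, and move the true coefficient to $t/\sqrt{nK}$. Let $\hat\beta$ have the usual GEE expansion*

$$\hat\beta=(nK)^{-1}\sum_iD_i^TV_i^{-1}(y_i-\mu_i)\Big|_{\beta=0}+o_p(n^{-1/2}),$$

*and let $\tilde\beta$ be a $\sqrt n$-consistent local minimizer of $L_n$. Then:*

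*(a) A constant multiple of $L_n(0)-L_n(\tilde\beta)$ converges to $\chi^2_1$ with noncentrality $et^2$. For the Wald statistic $nK\hat\beta^2$ the noncentrality is $t^2$.*

*(b) For any penalties $c_n\ge0$,*

$$\limsup_n\Pr\{L_n(\hat\beta)+c_n\le L_n(0)\}\le\frac12+\frac{|t|+1}{5}\sqrt{\frac e{1-e}}.$$

On the designs of Theorem 3.4, $e$ is $O(1/J)$. Scoring GEE fits by any valid deviance then deletes an active covariate about half the time or more, unless its coefficient is of order $\sqrt J$ GEE standard errors.

### 3.6 Summary

In the usual binary models, and in count models with constant correlation, a criterion cannot be a sum over subjects, keep the robustness of GEE, and stay near the efficiency of GEE on all designs when clusters are large or correlation is strong. Full likelihoods give up the second property. Quadratic inference functions, and losses whose weights are computed from a preliminary estimate of $\beta$, give up the first. Our results show that one of these steps is necessary.

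The comparison concerns first-order variances as $n\to\infty$ for each $J$, and on favorable designs a deviance may do well. We have not determined whether the $\varepsilon$ in Theorem 3.3(iii) can be removed for kernels of infinite rank.

### 3.7 Proofs

Below, $c$ and $C$ are positive constants which may change from line to line, and $\Delta$ is the Laplacian. We use two elementary facts.

First, $V^{-1/2}\mathbf E\bar V\mathbf E^TV^{-1/2}$ is an orthogonal projection, so

$$V(\mathbf Em)\succeq\mathbf E\bar V(m)\mathbf E^T. \tag{8}$$

Second, if $\psi\ge0$ is $C^2$ on a closed ball of radius $\varrho$ in $\mathbb R^r$, then on that ball

$$\inf\Delta\psi\le 2r\varrho^{-2}\sup\psi. \tag{9}$$

This follows from the mean value inequality for the subharmonic function $\psi-(\inf\Delta\psi)|m-m^0|^2/(2r)$, where $m^0$ is the center.

#### Proof of Lemma 3.1

Fix $(x,\beta)$. Choose a finite set $F\subset\mathcal Y^J$ with $\mu$ in the interior of its convex hull. For any $y^*\in\mathcal Y^J$, some distribution with full support on $F\cup\{y^*\}$ has mean $\mu$. It can be perturbed by a small multiple of any signed measure on this set which annihilates affine functions.

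By RC 3.2, all such signed measures annihilate $\nabla_\beta\ell$. Hence $\nabla_\beta\ell$ is affine in $y$ on $F\cup\{y^*\}$. The affine function is determined by $F$ and vanishes at $\mu$, so $\nabla_\beta\ell=-B^T(y-\mu)$ for all $y$.

Choose $y^0\in\mathcal Y^J$ and $s\ne0$ with $y^0+se_j\in\mathcal Y^J$ for each coordinate vector $e_j$. Put

$$\theta_j=-\{\ell(y^0+se_j,x,\beta)-\ell(y^0,x,\beta)\}/s.$$

Then $\theta$ is $C^2$ in $\beta$ and $B=\partial\theta/\partial\beta$. Differentiating the expected gradient at the true value gives the Hessian $B^TD$.

For a deviance, apply this with $X=\mathbf I$. The matrix $\partial\theta/\partial\mu$ is then symmetric and positive definite on the convex set $U^J$. So $\theta=\nabla\phi$ for a potential $\phi$, and integration gives (2). The converse follows by differentiating (2). ∎

#### Proof of Theorem 3.1

*Part (a).* Under (4), the matrix $M=V^{1/2}\phi''V^{1/2}$ satisfies $M^2\preceq(1+k)M-k\mathbf I$. Therefore

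$$\Omega\preceq(1+k)\Gamma-kK\preceq\frac{(1+k)^2}{4k}\,\Gamma K^{-1}\Gamma,$$

where the second step completes a square. Thus $\Sigma\preceq K^{-1}/\omega(k)$. This is the usual Kantorovich argument.

*Part (b).* Consider first a general criterion. Write $\beta=(\beta_1,\beta^{(1)},\beta^{(2)},\beta^{(3)})$, with $\beta_1$ scalar and $\beta^{(1)},\beta^{(2)}\in\mathbb R^r$. For $i=1,2$, let subjects of type $i$ have zero offset and linear predictor $\mathbf E\beta^{(i)}$. Their block means are $m^i=h(\beta^{(i)})$.

Let $\vartheta=\mathbf E^T\theta$ for type $i$. The matrix $B^TD=(\partial\vartheta/\partial\beta)^T(\partial m^i/\partial\beta)$ is symmetric, and is positive definite in the coordinates $\beta^{(i)}$. Symmetry forces $\vartheta$ to depend only on $\beta^{(i)}$. It then gives $\vartheta=\nabla\psi_i(m^i)$ for a potential $\psi_i$ in $r$ variables.

Let $\overline\lambda_i$ and $\underline\lambda_i$ be the supremum and infimum of the eigenvalues of $\bar V\psi_i''$ over $\mathcal I^r$. Each ratio $\overline\lambda_i/\underline\lambda_i$ is at least $\kappa_{\mathbf E}$. Hence so is one of $\overline\lambda_1/\underline\lambda_2$ and $\overline\lambda_2/\underline\lambda_1$. It therefore suffices to bound the worst-case efficiency by $\omega(\lambda_1/\lambda_2)$, for arbitrary eigenvalues $\lambda_i$ at arbitrary points $m^i\in\mathcal I^r$.

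Choose the true $\beta$ to give these points, with $\beta_1=0$. Choose $\xi_i$ with

$$\psi_i''\xi_i=\lambda_i\bar V^{-1}\xi_i,\qquad \xi_i^T\bar V^{-1}\xi_i=1/\lambda_i.$$

Let $u\in\mathbb R^d$ satisfy $u_1=1$ and $(\partial m^i/\partial\beta)u=\xi_i$ for $i=1,2$. Give each type weight one; the normalization of the weights does not affect efficiency. By (8), the resulting matrices satisfy

$$u^T\Gamma_0u=2,\qquad u^T\Omega_0u\ge\lambda_1+\lambda_2,\qquad u^TK_0u=\lambda_1^{-1}+\lambda_2^{-1}. \tag{10}$$

For each vector $q$ in a basis of $u^\perp$, add a type with $X=\mathbf 1q^T$, weight $T$, and an offset which puts its means in $\mathcal I$. Then $\Gamma=\Gamma_0+T\Gamma_1$ and $K=K_0+TK_1$, where $\Gamma_1$ and $K_1$ are positive semidefinite with null space spanned by $u$. As $T\to\infty$,

$$\Gamma^{-1}\to\frac{uu^T}{u^T\Gamma_0u},\qquad K^{-1}\to\frac{uu^T}{u^TK_0u}.$$

Since $\Omega\succeq\Omega_0$, the upper limit of the efficiency for $\beta_1$ is at most

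$$\frac{4}{(\lambda_1+\lambda_2)(\lambda_1^{-1}+\lambda_2^{-1})}=\omega(\lambda_1/\lambda_2).$$

For a deviance, $\psi_1=\psi_2$ and no added types are needed. Take $d=1$ and $\beta=0$, and choose offsets and covariates so that type $i$ has $\mu=\mathbf Em^i$ and $D=\mathbf E\xi_i$. Then (10) holds with $u=1$.

*Part (c).* Efficiency never exceeds one, by the Cauchy–Schwarz inequality, so assume $\kappa>1$. Work in the Banach space of continuous functions from $\mathcal I^J$ to symmetric matrices. Let $\mathcal L$ be the subspace of functions $V^{1/2}\phi''V^{1/2}$, with $\phi$ any $C^3$ function near $\mathcal I^J$. Let $\mathcal O$ be the open convex set $\{M:\mathbf I\prec M\prec\kappa\mathbf I\}$. By compactness, a common element would give a potential with distortion below $\kappa$. So the two sets are disjoint.

The Hahn–Banach and Riesz theorems give a functional $M\mapsto\int\operatorname{tr}(PM)\,d\nu$ which vanishes on $\mathcal L$ and is positive on $\mathcal O$. Here $\nu$ is a probability measure, and $P$ is bounded, measurable and symmetric. Write $P=P_+-P_-$ for its positive and negative parts, and put $a_\pm=\int\operatorname{tr}P_\pm\,d\nu$. Taking $\phi=|\mu|^2$ shows that both $a_+$ and $a_-$ are positive.

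Let $\Pi$ be the projection onto the range of $P_-$. The function $\mathbf I+(\kappa-1)\Pi$ is an $L^1(\nu)$ limit of members of $\mathcal O$: approximate it by continuous functions and clip their eigenvalues. Hence $a_+\ge\kappa a_-$.

To generate a subject, draw independently $\mu\sim\nu$, a fair sign $\pm$, and a uniform index $j$. Choose the offset and covariate so that at $\beta=0$ the mean is $\mu$ and

$$D=\sqrt{2J}\,V^{1/2}P_\pm^{1/2}e_j.$$

Then $K=a_++a_-$. For a valid deviance, $M=V^{1/2}\phi''V^{1/2}$ lies in $\mathcal L$. So the two integrals $\int\operatorname{tr}(P_\pm M)\,d\nu$ have a common value $\gamma$, and $\Gamma=2\gamma$. By the Cauchy–Schwarz inequality,

$$\Omega=\sum_\pm\int\operatorname{tr}(P_\pm M^2)\,d\nu\ge\gamma^2(a_+^{-1}+a_-^{-1}).$$

The efficiency $\Gamma^2/(K\Omega)$ is thus at most $\omega(a_+/a_-)\le\omega(\kappa)$. ∎

#### A Lemma on Convex Functions

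The next lemma drives the bounds on bounded ranges. It says that a convex function which is nearly flat along a nonaffine coordinatewise vector field is, somewhere, nearly flat in every direction. It is a quantitative relative of the classical fact that null directions of a Hessian run along straight lines (see Hartman and Nirenberg, 1959). The repeated use of Itô's formula in Step 2 is borrowed from probabilistic proofs of Hörmander's theorem (see Norris, 1986).

**Lemma 3.2** *(Rigidity) Let $f$ be infinitely differentiable and not affine on a bounded open interval $U$, and let $r\ge1$. There are $\delta>0$ and $C<\infty$ with the following property. Suppose that $\tilde f$ is smooth with $\sup_U|\tilde f-f|\le\delta$, and that $\psi$ is convex and $C^2$ on $U^r$, with*

$$\tilde f(m)^T\psi''(m)\tilde f(m)\le1\quad\text{for all }m\in U^r.$$

*Then $\inf_{U^r}\Delta\psi\le C$.*

*Proof. Step 1.* Let $\mathcal G$ be the smallest vector space of functions on $U$ which contains $f$ and is closed under $L_1g=fg'$ and $L_2g=f^2g''$. We claim that $\mathcal G$ has infinite dimension.

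Suppose not. Restrict to a subinterval on which $f$ and $f''$ do not vanish, and use the coordinate $z=\int dt/f(t)$, so that $L_1=\partial_z$. Every member of $\mathcal G$ then solves a linear differential equation in $z$ with constant coefficients. It therefore extends to an entire function of exponential type.

We have $L_1^2-L_2=f'\partial_z$ and $f'=(\partial_zf)/f$. Hence

$$\frac{\partial_zf}{f}\,\partial_z^kf\in\mathcal G\quad\text{for every }k\ge1.$$

If $f$ had a complex zero of order $k$, this function would have a pole there. So $f$ has no zeros, and Hadamard's factorization theorem gives $f=ae^{\lambda z}$. Then $f'=\lambda$ is constant, a contradiction.

Consequently there is a point $m^0\in U^r$ at which the vectors $g(m^0)$, $g\in\mathcal G$, span $\mathbb R^r$.

*Step 2.* Let $\chi$ be smooth with compact support in $U^r$, with $0\le\chi\le1$ and $\chi=1$ near $m^0$. For a scalar Brownian motion $W$, solve

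$$dZ_t=\chi(Z_t)\tilde f(Z_t)\,dW_t,\qquad Z_0=m^0.$$

The solution is a martingale which stays in the support of $\chi$. Let $Q=\operatorname{Cov}(Z_1)$.

First take $\tilde f=f$, and suppose that $u^TQu=0$. By the Itô isometry, $u^Tf(Z_t)=0$ up to a positive stopping time, before which $\chi(Z_t)=1$. On that time interval,

$$d\{u^Tg(Z_t)\}=u^T(L_1g)(Z_t)\,dW_t+\tfrac12u^T(L_2g)(Z_t)\,dt.$$

If $u^Tg(Z_t)$ vanishes identically, so does its quadratic variation, and then so does its drift. The same vanishing therefore holds for $L_1g$ and $L_2g$, and so for all of $\mathcal G$. Setting $t=0$ gives $u=0$. Thus $Q$ is positive definite.

By the Itô isometry and Gronwall's inequality, replacing $f$ by $\tilde f$ changes $Z_1$ by $O(\delta)$ in $L^2$. For small $\delta$ we therefore have $Q\succeq\lambda\mathbf I$, with $\lambda>0$ independent of $\tilde f$.

*Step 3.* Subtract from $\psi$ its tangent plane at $m^0$, so that $\psi\ge0$ and $\psi(m^0)=0$. Itô's formula gives $E\psi(Z_1)\le1/2$.

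Let $\varrho=\lambda/\operatorname{diam}(U^r)$. For $|x|\le\varrho$, the weight $\eta=1+x^TQ^{-1}(Z_1-m^0)$ lies in $[0,2]$, and satisfies $E\eta=1$ and $E(\eta Z_1)=m^0+x$. Thus $m^0+x\in U^r$, and Jensen's inequality gives

$$\psi(m^0+x)\le E\{\eta\,\psi(Z_1)\}\le1.$$

Now apply (9). ∎

#### Proof of Theorem 3.2

*Part (a).* Weighted working independence shows that $\kappa\le\kappa_0(R)$. For the converse, let $\phi$ satisfy (4) with finite $k$. Put $a=\sqrt v$ and $M=A^{1/2}\phi''A^{1/2}$. Then

$$R^{-1}\preceq M(\mu)\preceq kR^{-1}, \tag{11}$$

so all entries of $M$ are bounded by some constant $b$. We will find averages of $M$ which are nearly diagonal.

Let $N(T)=\int_{m_0}^T1/a$, and let $\pi_T$ have density $1/\{aN(T)\}$ on $[m_0,T]$. Fix $j<l$, and fix all coordinates except $\mu_j=s$ and $\mu_l$. Define

$$H(s)=\int_{m_0}^T\partial_j\partial_l\phi\,d\mu_l=\partial_j\phi\big|_{\mu_l=T}-\partial_j\phi\big|_{\mu_l=m_0}.$$

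The first expression gives $|H(s)|\le bN(T)/a(s)$. The second gives $|H'(s)|\le b/v(s)$. Comparing $H(s)$ with $H(t)$ for any $t\ge s$, we obtain

$$\Big|\int M_{jl}\,d\pi_T(\mu_l)\Big|=\frac{a(s)|H(s)|}{N(T)}\le b\,a(s)\Big\{\frac1{a(t)}+\frac1{N(T)}\int_{m_0}^t\frac1v\Big\}. \tag{12}$$

Fix $\varepsilon>0$ and $T_1>m_0$. Given $T_{l-1}$, first choose $t\ge T_{l-1}$ with $a(t)$ large, and then choose $T=T_l\ge T_{l-1}$ with $N(T_l)$ large. This makes (12) at most $\varepsilon$ for all $s\le T_{l-1}$.

The average of $M$ under $\pi_{T_1}\otimes\cdots\otimes\pi_{T_J}$ satisfies (11), and its off-diagonal entries are at most $\varepsilon$ in absolute value. Letting $\varepsilon\to0$ along a subsequence gives a diagonal $\Lambda$ with $R^{-1}\preceq\Lambda\preceq kR^{-1}$. Hence $k\ge\kappa_0(R)$.

For exchangeable $R$, averaging $\Lambda$ over permutations preserves these inequalities. So $\kappa_0=\{1+(J-1)\alpha\}/(1-\alpha)$, which gives (5).

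*Part (b).* A constant $p$ gives a trivial bound if $C\ge1$. Otherwise, form two blocks from the signs of $p$, and suppose that $\bar V^{-1}\preceq\psi''\preceq k\bar V^{-1}$. Let $U\subset\mathcal I$ be a bounded open interval on which $a$ is not affine.

The quadratic form $\bar V^{-1}$ equals $\mathbf 1^TR^{-1}\mathbf 1$ at the vector $(a(m_1),a(m_2))$, and equals $p^TR^{-1}p$ at $(a(m_1),-a(m_2))$. Therefore, on $U^2$,

$$a(m)^T\psi''a(m)\le k\,\mathbf 1^TR^{-1}\mathbf 1,\qquad \Delta\psi\ge\frac{p^TR^{-1}p}{2\sup_Uv}.$$

Lemma 3.2 gives $\kappa_{\mathbf E}\ge c\,p^TR^{-1}p/\mathbf 1^TR^{-1}\mathbf 1$. This proves (6), and Theorem 3.1(b) with $r=2$ extends it to valid criteria with $d\ge5$.

For the two special structures, take alternating signs. In the exchangeable case,

$$\mathbf 1^TR^{-1}\mathbf 1=J/\lambda_{\max}(R),\qquad p^TR^{-1}p\ge(J-1/J)/\lambda_{\min}(R).$$

In the AR(1) case, put $\gamma=(1+\alpha)/(1-\alpha)$. The eigenvalues of $R$ lie between $1/\gamma$ and $\min(J,\gamma)$, and

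$$\frac{p^TR^{-1}p}{\mathbf 1^TR^{-1}\mathbf 1}=\frac{1+(J-1)\gamma}{1+(J-1)/\gamma}\ge\frac{\gamma\min(J,\gamma)}4.$$

In both cases the ratio is at least a quarter of the condition number of $R$. By Theorem 3.1(a), ordinary working independence has efficiency at least the reciprocal of that condition number. ∎

#### Proof of Theorem 3.3

Write $V\asymp V_0$ if $cV_0\preceq V\preceq CV_0$ uniformly in $\mu$ and $J$. Replacing $V$ by $V_0$ changes distortions by a bounded factor.

*Attainability.* We always have $c\mathbf I\preceq V\preceq CJ\mathbf I$. Thus $\phi=|\mu|^2$ gives $\kappa\le CJ$, which is the lower bound in (iii). If $G$ is constant, a quadratic potential gives bounded distortion.

Suppose next that $\mathcal H$ is spanned by $t-t_0$, for some real $t_0$. Then $V\asymp V_0=\mathbf I+zz^T$, where $z=\mu-t_0\mathbf 1$. Take

$$\phi=F(|z|),\qquad F'(\rho)=\rho_0+\arctan\rho.$$

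The radial eigenvalue of $\phi''$ is $1/(1+|z|^2)$, the same as that of $V_0^{-1}$. Its other eigenvalues are $F'(|z|)/|z|$, where those of $V_0^{-1}$ are one.

If $t_0\notin\mathcal I$, then $|z|$ is of order $\sqrt J$ throughout, and $\rho_0=\sqrt J$ gives bounded distortion. This proves (i). If $t_0\in\mathcal I$, take $\rho_0=0$. Then $\phi$ is smooth and $c/\sqrt J\le F'(|z|)/|z|\le1$, so $\kappa\le C\sqrt J$.

If $\mathcal H$ is the space of all affine functions, let $\bar\mu$ be the average of the $\mu_j$ and put $z=\mu-\bar\mu\mathbf 1$. Since $\bar\mu$ is bounded, $V\asymp\mathbf I+\mathbf 1\mathbf 1^T+zz^T$. The potential $F(|z|)+J\bar\mu^2/\{2(J+1)\}$, with $\rho_0=0$, again gives $\kappa\le C\sqrt J$.

*Reduction to blocks.* For the upper bounds we may assume that $J$ is large. By Theorem 3.1(b), it suffices to bound $\kappa_{\mathbf E}$ below for a number of blocks $r$ which does not depend on $J$. Take block sizes $J_b$ as equal as possible, and let $G_m$ be the $r\times r$ matrix with entries $G(m_b,m_{b'})$. From (7),

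$$V\mathbf E\operatorname{diag}(1/J_b)=\mathbf E\big[\operatorname{diag}\{w(m_b)/J_b\}+G_m\big].$$

Multiplying on the left by $\mathbf E^TV^{-1}$ shows that

$$\bar V(m)=\operatorname{diag}\{w(m_b)/J_b\}+G_m. \tag{13}$$

For each $f\in\mathcal H$, the Cauchy–Schwarz inequality for the kernel $G$ gives a constant $c_f>0$ with

$$G_m\succeq c_f\,f(m)f(m)^T\quad\text{for all }m. \tag{14}$$

Suppose that $\bar V^{-1}\preceq\psi''\preceq k\bar V^{-1}$ on $\mathcal I^r$. Then (13) and (14) give

$$f(m)^T\psi''f(m)\le k/c_f,\qquad \Delta\psi\ge\{C/J+\lambda_{\min}(G_m)\}^{-1}. \tag{15}$$

*Case (ii).* Take $r=3$. Then $G_m$ is singular, so $\Delta\psi\ge cJ$. Some function $t-t_0$ with $t_0\in\mathcal I$ belongs to $\mathcal H$. Thus $\bar V\succeq c(J^{-1}\mathbf I+zz^T)$, where $z=m-t_0\mathbf 1$.

Along a ray from $t_0\mathbf 1$, the second derivative of $\psi$ at distance $\rho$ is therefore at most $Ck/(J^{-1}+\rho^2)$. The integral of this bound over $\rho>0$ is at most $Ck\sqrt J$. After subtracting the tangent plane at $t_0\mathbf 1$, we have $0\le\psi\le Ck\sqrt J$ on $\mathcal I^3$. Applying (9) to a fixed ball in $\mathcal I^3$ gives $k\ge c\sqrt J$.

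*Case (iii), finite dimension on a subinterval.* Suppose that the restriction of $\mathcal H$ to some open interval $U\subset\mathcal I$ has finite dimension $q$ and contains a nonaffine $f$. Take $r=q+1$. Then $G_m$ is singular on $U^r$, so $\Delta\psi\ge cJ$ there. Lemma 3.2 and (15) give $k\ge cJ$. This includes the case $\dim\mathcal H<\infty$.

*Case (iii), otherwise.* Choose $f_0\in\mathcal H$ and an open interval $U\subset\mathcal I$ on which $f_0$ and $f_0''$ do not vanish. We claim that some three members of $\mathcal H$ have a nonzero Wronskian at some $t_0\in U$.

Suppose instead that all these Wronskians vanish. If two members have a nonzero Wronskian on a subinterval, every member solves the same second-order linear equation there. If not, every member is a multiple of $f_0$ on $U$. Either possibility returns us to the previous case, which proves the claim.

It follows that some $f\in\mathcal H$ has $f(t_0)=f'(t_0)=0$ and $f''(t_0)=2$. Fix $r\ge2$, and put

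$$s=J^{-1/(r-1)},\qquad f_s(x)=s^{-2}f(t_0+sx),\qquad \psi_s(x)=\psi(t_0\mathbf 1+sx),$$

with $x\in(-1,1)^r$ in the last expression. By (15), $f_s(x)^T\psi_s''(x)f_s(x)\le Cks^{-2}$. As $J\to\infty$, $f_s$ tends uniformly to $x^2$ on $(-1,1)$. Lemma 3.2, applied to this limit, gives

$$\inf\Delta\psi_s\le Cks^{-2}. \tag{16}$$

For $m=t_0\mathbf 1+sx$, choose a unit vector $u$ orthogonal to the $r-1$ vectors $(x_b^i)_b$, $0\le i\le r-2$. Taylor expansion of $G$ in its first argument gives $u^TG_mu\le Cs^{r-1}=C/J$. So (15) yields $\Delta\psi_s\ge cs^2J$. Together with (16),

$$k\ge cs^4J=cJ^{1-4/(r-1)}.$$

Choose $r$ with $4/(r-1)\le\varepsilon$. ∎

#### Proof of Theorem 3.4

Since $G_m$ is singular, (13) gives $K=\int\operatorname{tr}(S\bar V^{-1})\,p\ge cJ$.

For a valid deviance, let $\psi(m)=\phi(\mathbf Em)$ and $g(m)=\psi''(m)f(m)$. By (8), (13) and (14),

$$\Omega\ge c\,E(\xi^Tg)^2\ge c\int|g|^2p,\qquad \Gamma=\int\operatorname{tr}(S\psi'')\,p.$$

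The third derivatives of $\psi$ cancel from $\partial_lg_j-\partial_jg_l$. For $j\ne l$ this gives, on $O$,

$$\psi''_{jl}=\frac{\partial_lg_j-\partial_jg_l}{f'(m_l)-f'(m_j)},\qquad \psi''_{jj}=\frac{g_j-\sum_{l\ne j}\psi''_{jl}f(m_l)}{f(m_j)}.$$

Hence $\operatorname{tr}(S\psi'')$ is a linear combination of the $g_j$ and their first derivatives. The coefficients are $C^1$ and depend neither on $\psi$ nor on $J$. Integration by parts and the Cauchy–Schwarz inequality give

$$\Gamma\le C\int|g|\,(p+|\nabla p|)\le C\Big(\int|g|^2p\Big)^{1/2}.$$

Therefore $\Sigma=\Omega/\Gamma^2\ge c$. ∎

#### Proof of Proposition 3.1

Put $b_n=-L_n'(0)/(n\Gamma)$. By Lemma 3.1, uniform continuity and the law of large numbers, $L_n''(b)/n\to\Gamma$ in probability, uniformly for $b=O(n^{-1/2})$. In that range,

$$L_n(0)-L_n(b)=n\Gamma(bb_n-b^2/2)+o_p(1), \tag{17}$$

and $\tilde\beta=b_n+o_p(n^{-1/2})$.

The scores $D^TV^{-1}(y-\mu)$ and $B^T(y-\mu)$ are bounded, with limiting variances $K$ and $\Omega$ and limiting covariance $\Gamma$. The central limit theorem gives

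$$\sqrt{nK}\,(\hat\beta,b_n)\xrightarrow{L}(Z,Z+\tau Z'),\qquad \tau^2=1/e-1,$$

where $Z\sim N(t,1)$ and $Z'\sim N(0,1)$ are independent.

By (17), $(2eK/\Gamma)\{L_n(0)-L_n(\tilde\beta)\}$ converges to $e(Z+\tau Z')^2$, which proves (a). Likewise, $(2K/\Gamma)\{L_n(0)-L_n(\hat\beta)\}$ converges to $Z^2+2\tau ZZ'$. With $\Phi$ the standard normal distribution function, the probability that this limit is nonnegative is

$$E\,\Phi\Big(\frac{|Z|}{2\tau}\Big)\le\frac12+\frac{E|Z|}{2\sqrt{2\pi}\,\tau}\le\frac12+\frac{|t|+1}{5\tau}.$$

This proves (b). ∎
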